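# An algebraic degree sets the sample size for target-specific variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule-based variable priority (VarPro) lets an analyst choose a summary of the response and search for the features that drive it. Means are handled by local averaging, while summaries of censored survival times are handed to an external estimator. We determine how much data such a search needs. The setting is $p$ binary features with an arbitrary unknown distribution, a finite-valued response, and at most $d$ signal variables of fixed, sufficiently small strength. Suppose the target is a weighted average over $k$ replicate responses, with mean weight bounded below and an irreducible level set of degree $k$. Then the minimax sample size is $2^{E}$ up to a factor $O(p)$, where
$$E=\min\Big\{\frac{(8k-8)p+7d}{8k},\ \frac{(8k-8)p+6d}{8k-1}\Big\}.$$
A rule-based procedure attains it. Under feature-dependent censoring, the probability of surviving $k$ periods has degree $k$, so finding a single signal variable takes about $2^{(1-1/k)p}$ observations. Without censoring, $O(\log p)$ suffice. For unweighted targets we also find the exponent when the feature distribution is known. Finally, when $d=o(p)$, every real-analytic target obeys the $1-1/k$ law near almost every response distribution, in the limit of weak signals.

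## 1. Introduction

An analyst who selects variables usually has one aspect of the outcome in mind. A feature may change when patients die or drop out of a study and yet leave five-year survival untouched. If five-year survival is the question, that feature should be discarded. The appeal of this view is that a narrow target may depend on few features even when the full outcome distribution depends on all of them.

Lu and Ishwaran [11] built their VarPro method on this idea. For a target $\psi(X)=\mathbb E(g(Y)\mid X)$, they compare the average of $g(Y)$ over the region of a rule with its average after some constraints of the rule are released. Unlike permutation importance [3] and knockoffs [4], this needs no artificial data. For censored outcomes the average is unavailable, and their theory instead assumes a uniformly convergent external estimator of $\psi$. This raises a basic question. How does the amount of data needed for selection depend on the chosen target?

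Let $X\in\{0,1\}^p$, let $Y$ take values in a finite set $\mathcal Y$, and let $P_x$ be the law of $Y$ given $X=x$. We assume that $P_x$ lies in a given set $\mathcal P$ of probability vectors. A *target* is a function $\Gamma:\mathcal P\to[-1,1]$, and $\psi(x)=\Gamma(P_x)$. Up to scaling, examples are:

1. *Regression.* The mean or the variance of $Y$.
2. *Classification.* A class probability or the Gini impurity.
3. *Time to event.* A survival probability or a restricted mean survival time, viewed as a function of the law of the censored observation.

Write $X^{(S)}$ for the coordinates of $X$ in $S$.

**Definition 1.1.** *A law of $(X,Y)$ has signal set $\mathcal S$, with sparsity $d$ and strength $\Delta\in(0,1]$, if $|\mathcal S|\le d$, if $\psi(X)$ is almost surely a function of $X^{(\mathcal S)}$, and if*
$$\mathbb E\,\mathrm{Var}\big(\psi(X)\mid X^{(S)}\big)\ge\Delta^2\qquad\text{whenever }|S|\le d\text{ and }S\not\supseteq\mathcal S. \tag{1}$$
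*Let $n^*$ be the least $n\ge1$ for which some procedure recovers $\mathcal S$ from $n$ i.i.d. observations with probability at least $2/3$ under every such law. Let $n^\dagger\le n^*$ be the same quantity when the procedure is also given the distribution of $X$.*

Condition (1) makes $\mathcal S$ unique. Nothing else is assumed about the distribution of $X$, or about how $P_x$ moves within a level set of $\Gamma$. A procedure that knows the distribution of $X$ can create unlimited artificial features, so $n^\dagger$ bounds what artificial data can achieve.

The sharp results on selection known to us concern means. Comminges and Dalalyan [7] found tight consistency conditions in nonparametric regression. For noiseless binary labels and arbitrary feature distributions, Beretta, Harms and Koch [2] showed that the sample size at fixed accuracy has order $\{2^d\log\binom pd\}^{1/2}+\log\binom pd$. In both settings $p$ enters only logarithmically.

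Other targets are known to behave differently. Robins and Ritov [13] showed that covariate-dependent censoring brings a curse of dimensionality. Elicitation theory explains why the variance cannot be fitted with a one-observation loss [9]. Casalaina-Martin et al. [6] used the algebraic geometry of level sets to bound the number of replicates that a loss requires, and Frongillo et al. [8] obtained replicates in regression by grouping nearby observations. We turn the number of replicates into matching sample size bounds over all selection procedures.

Several of our tools come from distribution testing. Collision counts give exponents $1-1/k$ for Rényi entropy [1], and Poisson moment matching is a standard source of lower bounds [14]. The closest technical work is that of Canonne, Diakonikolas, Kane and Stewart [5]. They found the exponents $6/7$ and $7/8$ for testing conditional independence by matching three moments and hiding light cells among heavy ones. At $k=1$, our lower bound is essentially theirs. Our subject is $k\ge2$.

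### 1.1. Contributions of this work and outline of the paper

Section 2 extends rule release to targets defined by $k$ replicates. Section 3 contains the main result, which gives the sample size exponent for every $k$ and all $1\le d\le p$. Its main new ingredient is a family of priors on the level sets of $\Gamma$ whose moments of order $j<4k$ have degree at most $\lfloor j/k\rfloor$ in the hidden parameters. The same section treats known feature distributions and general analytic targets. Section 4 computes the degree of survival targets and derives a limit on external estimators. Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2. A rule-based approach for targets of higher degree

Throughout, $M=2^p$ and $N=2^d$. A value of $X$ is called a *pattern*. An *$S$-cell* is the region of a rule that fixes $X^{(S)}$.

### 2.1. Replicate averages

Let $g:\mathcal Y^k\to[-1,1]$ and $w:\mathcal Y^k\to[0,1]$. For $Y_1,\dots,Y_k$ drawn independently from $P$, put
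$$A(P)=\mathbb E[(wg)(Y_1,\dots,Y_k)],\qquad B(P)=\mathbb E[w(Y_1,\dots,Y_k)],\qquad \Gamma=A/B. \tag{2}$$
We regard $A$ and $B$ as homogeneous polynomials of degree $k$ on $\mathbb R^{\mathcal Y}$.

**Example 1.** Taking $k=1$ and $w\equiv1$ gives the targets of the original VarPro method.

**Example 2.** Take $k=2$ and $w\equiv1$. Then $g=I\{y_1\ne y_2\}$ gives the Gini impurity, and $g\propto(y_1-y_2)^2$ gives the variance.

To convert a sample into direct measurements of $\psi$, divide the observations at each pattern into disjoint $k$-tuples and discard the remainder. Keep each tuple with probability $w$, evaluated at that tuple. A kept tuple becomes a *record* $(x,G)$, where $G$ is its value of $g$. Given the patterns and the decisions to keep, the labels $G$ are independent, lie in $[-1,1]$, and have mean exactly $\psi(x)$.

### 2.2. The release score

Assign each record by a fair coin to a *fitting* part or a *testing* part. To challenge a candidate set $S$ with another set $S'$, let $I$ consist of the testing records whose $S'$-cell contains a fitting record. For $i\in I$, let $\hat\theta_i$ be the average fitting label in that cell. Let $r_i$ be $\hat\theta_i$ minus the average of $\hat\theta_j$ over all $j\in I$ in the same $S$-cell as $i$. The score is
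$$Z(S',S)=\frac{\sum_{i\in I}r_iG_i}{\|r\|_2}, \tag{3}$$
with $Z=0$ if $r=0$.

When $S'\supset S$, the quantity $r_i$ contrasts a rule with the region obtained by releasing $S'\setminus S$, as in VarPro. The score checks these contrasts against held-out labels, in the manner of the projected covariance measure [12].

**Algorithm 1.**

1. Divide the data into batches of independent Poisson sizes.
2. In each batch, compute (3) for all $S,S'$ of size at most $d$.
3. Reject $S$ if there is an $S'$ for which $Z(S',S)>3$ in a majority of batches.
4. Return a smallest set that was not rejected.

If $S$ contains the signal set, then $\sum_i r_i\psi(x_i)=0$ exactly. Thus the fitted averages need not be accurate. This matters because, at the optimal sample size, most cells may contain no record at all.

## 3. Theory

Put $L=d\log(ep/d)$, so that $1\le L\le p$. Positive constants $c,C$ may depend on the target, on $\mathcal P$ and on $\Delta$, but never on $p$ or $d$. Thresholds $\Delta_0$ depend only on the target and $\mathcal P$. Interior points of $\mathcal P$ are taken relative to the hyperplane $\sum_yP(y)=1$, so all their entries are positive.

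### 3.1. Unknown feature distribution

Our assumptions are as follows.

**(A1)** The target has the form (2), and $B\ge b_{\min}>0$ on $\mathcal P$.

**(A2)** There is an interior point $P_0$ of $\mathcal P$ such that $\nabla\Gamma(P_0)\ne0$ and $A-\Gamma(P_0)B$ is irreducible over $\mathbb R$.

Assumption (A2) ensures that no replicate is wasted. For instance, it excludes writing a mean with two replicates. It holds in Example 2 when $|\mathcal Y|\ge3$ and $\mathcal P$ is the whole simplex, because the quadratic forms involved have rank at least three.

**Theorem 3.1.** *Assume (A1) and (A2), and let*
$$n_0=\min\Big\{\big(M^{8k-8}N^{7}\big)^{1/(8k)},\ \big(M^{8k-8}N^{6}\big)^{1/(8k-1)}\Big\}.$$
*There is $\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and all $1\le d\le p$,*
$$c\,n_0\le n^*\le CL\,n_0 .$$
*Algorithm 1 attains the upper bound with $O(L)$ batches of mean size $O(n_0)$. This bound needs only (A1) and holds for every $\Delta$.*

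For fixed $d$, a mean needs $O(\log p)$ observations, a variance needs about $2^{p/2}$, and a target of degree three needs about $2^{2p/3}$. For $k\ge2$ the exponent changes form at $d/p=(8k-8)/(8k-7)$.

Here is an informal reading of the formula. A sample of size $n$ yields about $\mu=n^k/M^{k-1}$ records. Evidence against a wrong set comes from four records linked through shared cells, and there are about $\mu^4/N^3$ such quadruples. Frequent but uninformative patterns can add noise of size $\sqrt{\min(n,N)}$. These quantities balance at $n_0$, which satisfies
$$n_0^{8k}=M^{8k-8}N^6\min(N,n_0),\qquad n_0\le M. \tag{4}$$

### 3.2. The value of artificial data

The next lower bound does not require the form (2). Suppose $\Gamma$ is continuously differentiable near an interior point $P_0$, with nonzero gradient along the simplex. Its *local degree* at $P_0$ is the least degree of a nonzero polynomial on the hyperplane $\sum_yP(y)=1$ that vanishes on $\{\Gamma=\Gamma(P_0)\}$ near $P_0$. The local degree is infinite if there is no such polynomial. Under (A1) and (A2) it equals $k$, as shown in Appendix B.

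**Theorem 3.2.** *Let $n_0^\dagger=(M^{k-1}N^{1/2})^{1/k}$ and $1\le d\le p$.*

*(i) If $\Gamma$ has local degree at least $k$ at some interior point, there is $\Delta_0>0$ such that $n^\dagger\ge c\,n_0^\dagger$ for $\Delta\le\Delta_0$. This holds even when $X$ is known to be uniform.*

*(ii) If $\Gamma$ has the form (2) with $w\equiv1$, then $n^\dagger\le CL\,n_0^\dagger$.*

Consider the variance with $d\le 8p/9$. Knowing the feature distribution lowers the sample size from $2^{p/2+7d/16}$ to $2^{p/2+d/4}$, up to factors $O(p)$. The gain is exponential in $d$, but the cost in $p$ remains.

### 3.3. General analytic targets

The exponents $1-1/k$ are not special to ratios of polynomials.

**Theorem 3.3.** *Let $\Gamma$ be real-analytic and nonconstant on a connected open subset of the simplex. For almost every $P_0$ in this set, the following holds whenever $\mathcal P$ is a sufficiently small closed ball about $P_0$. Let $k$ be the local degree at $P_0$.*

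*(i) If $k<\infty$, then for all sufficiently small $\Delta$,*
$$cM^{1-1/k}\le n^\dagger\le n^*\le C\,pN^2M^{1-1/k}.$$

*(ii) If $k=\infty$, then for each integer $j\ge1$ there is $\Delta_j>0$ such that, for $\Delta\le\Delta_j$,*
$$c_jM^{1-1/j}\le n^\dagger\le n^*\le CM.$$

In these local models, let $p\to\infty$ with $d=o(p)$, and then let $\Delta\to0$. The only possible limits of $p^{-1}\log_2n^*$ are $0,\frac12,\frac23,\frac34,\dots$ and $1$.

## 4. Time to event data and external estimators

Survival targets are built from conditional probabilities. The following result gives their degree.

**Proposition 4.1.** *Let $E_t\subset R_t\subseteq\mathcal Y$, $t=1,\dots,k$, be events whose $2k$ indicator functions are linearly independent, and put $h_t=P(E_t)/P(R_t)$. Let $\varphi:[0,1]^k\to[-1,1]$ be affine in each argument and depend on every argument. Suppose that $\mathcal P$ has nonempty interior and that $P(R_t)\ge r_0>0$ on $\mathcal P$ for all $t$. Then $\Gamma=\varphi(h_1,\dots,h_k)$ satisfies (A1) and (A2) with $k$ replicates.*

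Let the survival time $T^o$ be a positive integer, and let follow-up last for $\tau$ periods. Censoring occurs at the ends of periods and is independent of $T^o$ given $X$. Its law is unknown and may depend on $X$. The response has $2\tau$ values: death in period $t$, or last seen alive at the end of period $t$. Every positive probability vector on these values arises from some survival and censoring hazards.

Let $R_t$ be the event of being at risk in period $t$, and let $E_t$ be an observed death in that period. Their indicators are linearly independent, and $h_t$ is the hazard. Take $\mathcal P=\{P:P(R_\tau)\ge r_0\}$ with $0<r_0<1$. For any function $f$ that is constant from $\tau+1$ onward,
$$\mathbb E f(T^o)=f(1)+\sum_{t=1}^{\tau}\{f(t+1)-f(t)\}\prod_{u\le t}(1-h_u).$$
Proposition 4.1 therefore gives the following.

**Corollary 4.2.** *In this censoring model, for nonconstant $f$ and after scaling, Theorems 3.1 and 3.2(i) apply to $\mathbb E(f(T^o)\mid X)$ with*
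$$k=\max\{t:f(t+1)\ne f(t)\}.$$

The table lists some targets covered by the proposition, including the three survival summaries of [11]. Sample sizes are for fixed $d$ and small $\Delta$, up to a factor $O(\log p)$.

| Target | Degree | Sample size |
|---|---|---|
| One hazard $h_t$ | $1$ | $1$ |
| Survival probability $\mathbb P(T^o>t)$ | $t$ | $2^{(1-1/t)p}$ |
| Restricted mean $\mathbb E(T^o\wedge t)$, $t\ge2$ | $t-1$ | $2^{(1-1/(t-1))p}$ |
| Integrated cumulative hazard $\sum_{t\le\tau}\sum_{u\le t}h_u$ | $\tau$ | $2^{(1-1/\tau)p}$ |

A model that allows arbitrary real event times contains grids of every size. There, a survival probability or restricted mean needs at least $c_k2^{(1-1/k)p}$ observations for every $k$, once $\Delta\le\Delta_k$.

These bounds also apply to external estimators, such as random survival forests [10]. Let $X$ be uniform, and suppose that an estimator $\psi_n$ has $L^2$ error below $\Delta/2$. By (1), among sets $S$ of size at most $d$, its distance from the functions of $X^{(S)}$ is below $\Delta/2$ exactly when $S\supseteq\mathcal S$. It therefore identifies $\mathcal S$. By Theorem 3.2(i), no estimator reaches this accuracy with probability $2/3$ throughout the model when $n<c\,n_0^\dagger$.

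## 5. Discussion

Narrowing the target can shrink the signal set while making it exponentially harder to find. The difficulty comes from features that move $P_x$ along a curved level set. Pooling over such features moves the response law off the level set, so local averages no longer preserve the target. In survival analysis, the hard cases have hazards that depend on many features even though their summary depends on few. If each hazard instead satisfies Definition 1.1, selecting variables one hazard at a time is a problem of degree one.

The results have limits. They concern binary features, finite responses and fixed signal strength, and the constants may deteriorate quickly with $k$. Algorithm 1 searches over subsets and is not meant to be fast. For known feature distributions and nonconstant weights $w$, our exponents match only when $d=o(p)$.

The lower bounds do not require every feature to affect the response. If only $D\ge d$ features may do so, they hold with $p$ replaced by $D$, as one sees by appending independent noise features.

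## Appendix A. Sufficiency of the sample size (upper bound in Theorem 3.1)

We analyze one batch of size $\mathrm{Poisson}(m)$. By Markov's inequality, a fixed sample of $100$ times the total expected size supplies all batches with probability at least $0.99$.

### A.1. Tokens

The following device reduces an arbitrary feature distribution to equal masses. Fix $K\ge m$ and give pattern $x$ exactly $\lfloor K\,\mathbb P(X=x)\rfloor$ *tokens*. Send each observation at $x$ to at most one of these tokens, each with probability $1/\{K\,\mathbb P(X=x)\}$. The token counts are then independent $\mathrm{Poisson}(m/K)$ variables. A token is *full* if it receives at least $k$ observations, and
$$\mathbb P(\text{full})\ge \frac{(m/K)^k}{e\,k!}. \tag{5}$$
Every pattern has at least as many $k$-tuples as full tokens.

With weight $1/K$ each, the tokens form a measure that lies below the law of $X$ and misses mass at most $M/K$. If any measure $\sigma$ below the law of $X$ misses mass at most $\alpha$, then for $S$ as in (1),
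$$\min_f\int\{\psi(x)-f(x^{(S)})\}^2\,d\sigma\ge\Delta^2-4\alpha. \tag{6}$$
This is because the minimizer can be taken to have values in $[-1,1]$.

### A.2. Key lemma for the observed signal

Fix $S\not\supseteq\mathcal S$ and take $S'=\mathcal S$. Call the $S$-cells *rows* and the $\mathcal S$-cells *columns*, so that $\psi$ is constant on columns. Let $\Pi$ average within rows on the index set $I$, and put
$$\rho=(\mathrm{Id}-\Pi)(\psi(x_i))_{i\in I},\qquad V=\|\rho\|_2^2,\qquad N_1=\min(N,m).$$

**Lemma A.1.** *For any constant $C_1$, if $m=C_0n_0$ with $C_0$ large enough, then $V\ge C_1\sqrt{N_1}$ with probability at least $0.99$.*

*Proof.* Let $\eta=\Delta^2/24$ and $K=\max(2M/\eta,m)$. At each pattern, associate the $j$th full token with the $j$th tuple. Tuples are kept independently with probability at least $b_{\min}$. After further independent thinning, each token is therefore independently *fit-active*, *test-active* or inactive, with probabilities $q,q,1-2q$, where
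$$q=\frac{b_{\min}(m/K)^k}{2e\,k!}.$$
Active tokens correspond to distinct records in the indicated parts. By (4), the number $\mu=Kq$ satisfies
$$\mu\ge c\min\{m^k/M^{k-1},\,m\}\ge c\,C_0^{7/8}N^{3/4}N_1^{1/8}. \tag{7}$$
Here and in the rest of this proof, $c$ does not depend on $C_0$.

Put $s=\lfloor\min\{\eta K/N,\,1/(2q)\}\rfloor$, which is at least $2$. Divide the tokens of each column into *column groups* of size $s$, discarding fewer than $s$ tokens per column. Next set aside fewer than $s$ of the remaining tokens in each row, so that all row sizes are multiples of $s$. Tokens set aside stay in their column groups. The total mass removed from the rows is at most $3\eta$. By (6), the within-row sum of squares of $\psi$ is at least $K\Delta^2/2$.

Divide each row at random into *row groups* of size $s$. In a row of size $a$, two tokens share a group with probability $(s-1)/(a-1)$. The sum of $(\psi_i-\psi_j)^2$ over all pairs in that row equals $a$ times its sum of squares. We can therefore fix a division for which
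$$\sum_{\{i,j\}\text{ in one row group}}(\psi_i-\psi_j)^2\ge (s-1)K\Delta^2/2 .$$
Call such a pair *separated* if $(\psi_i-\psi_j)^2\ge\Delta^2/2$. There are at most $K(s-1)/2$ pairs, and each term is at most $4$. Hence at least $K(s-1)\Delta^2/16$ pairs are separated. The two members of a separated pair lie in different columns.

A *witness* consists of a separated pair $\{i,j\}$, another token $i'$ in the column group of $i$, and another token $j'$ in the column group of $j$. There are at least $cKs^3$ witnesses. A witness is *live* if $i,j$ are test-active and $i',j'$ are fit-active. Let $W$ be the largest number of disjoint live witnesses. For a live witness, $i,j\in I$ and $\rho_i-\rho_j=\psi_i-\psi_j$. Thus
$$V\ge W\Delta^2/4 .$$

A witness meets at most five groups. Call it *isolated* if it is live and these groups contain no other active token. This has probability at least $q^4(1-2q)^{5s}\ge e^{-10}q^4$. Two isolated witnesses that share a token have the same four tokens in the same roles. Distinct isolated witnesses are therefore disjoint, and (7) gives
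$$\mathbb EW\ge cKs^3q^4\ge c\min(\mu,\ \mu^4/N^3)\ge c\,C_0^{7/8}\sqrt{N_1}$$
for large $C_0$.

Resampling one token lowers $W$ by at most one. It can do so only if the token belongs to a fixed optimal family, which has $4W$ tokens. The Efron–Stein inequality gives $\mathrm{Var}\,W\le4\,\mathbb EW$. Hence $W\ge\mathbb EW/2$ with probability at least $1-16/\mathbb EW$, and the lemma follows. ∎

### A.3. Completion of the proof

Condition on the record patterns, their assignment to parts, and the fitting labels. When $r\neq0$, Hoeffding's inequality bounds by $e^{-9/2}$ the probability that $Z$ exceeds its mean $\langle r,\psi\rangle/\|r\|_2$ by $3$ or more. The same bound holds for the lower tail. If $S\supseteq\mathcal S$, this mean is zero for every $S'$.

Now take $S\not\supseteq\mathcal S$ and $S'=\mathcal S$. Let $\kappa_v$ be the ratio of testing to fitting records in column $v$, with $\kappa_v=0$ if there is no fitting record. If the column has $a$ records, then $\kappa_v\le a$ and $\mathbb P(\kappa_v>3)\le e^{-a/8}$. The expected number of nonempty columns is at most $N_1$, so $\mathbb E\sum_v(\kappa_v+\kappa_v^2)\le CN_1$. With probability at least $0.99$,
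$$\sum_v\kappa_v\le CN_1,\qquad \max_v\kappa_v\le C\sqrt{N_1}.$$

Write $e_i=\hat\theta_i-\psi(x_i)$. Given the record patterns and parts, these errors are centered, constant within columns, and independent across columns. The variance in a column is at most the reciprocal of its number of fitting records. Using Cauchy–Schwarz within columns, we obtain the conditional bounds
$$\mathbb E\|e\|_2^2\le\sum_v\kappa_v,\qquad \mathrm{Var}\langle\rho,e\rangle\le V\max_v\kappa_v .$$
Since $r=\rho+(\mathrm{Id}-\Pi)e$, Markov's and Chebyshev's inequalities and Lemma A.1 show that, with probability at least $0.95$,
$$\frac{\langle r,\psi\rangle}{\|r\|_2}\ge\frac{V-C(V\sqrt{N_1})^{1/2}}{\sqrt V+C\sqrt{N_1}}\ge6,$$
provided $C_1$ is large. Thus $Z(\mathcal S,S)>3$ with probability at least $0.9$.

There are at most $e^{2L}$ pairs $(S',S)$. With $CL$ batches, Hoeffding's inequality makes all the relevant majority votes correct with probability at least $0.99$. The sets not rejected are then exactly the candidates that contain $\mathcal S$. ∎

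## Appendix B. Priors on level sets

Let $U$ be a closed Euclidean ball, with normalized Lebesgue measure $d\xi$.

**Lemma B.1.** *Let $\phi(\xi,t)$ be a continuous vector-valued function with first component $1$. Suppose the components of $\phi(\cdot,0)$ are linearly independent on $U$. If $t$ is near $0$, and $y$ is near $\int\phi(\xi,0)\,d\xi$ with $y_1=1$, then some probability density $f$ on $U$ satisfies $\int\phi(\xi,t)f(\xi)\,d\xi=y$.*

*Proof.* The Gram matrix $\mathcal G_t=\int\phi\phi^\top(\xi,t)\,d\xi$ is invertible near $t=0$. The function
$$f(\xi)=1+\phi(\xi,t)^\top\mathcal G_t^{-1}\Big(y-\int\phi(\xi',t)\,d\xi'\Big)$$
has the required integrals and is uniformly close to $1$. ∎

Assume (A1) and (A2). Write $\Gamma_0=\Gamma(P_0)$, $A_0=A-\Gamma_0B$, and $|\nu|=\sum_y\nu_y$ for $\nu\in\mathbb R^{\mathcal Y}$. The ratio $\Gamma=A/B$ is unchanged by scaling $\nu$. By the inverse function theorem, a neighborhood of $P_0$ in $\mathbb R^{\mathcal Y}$ has coordinates $\nu(\xi,t)$, with $\xi\in U$ and $|t|\le\bar t$, such that
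$$\Gamma(\nu(\xi,t))=\Gamma_0+t,\qquad \tfrac12\le|\nu|\le2,\qquad \nu/|\nu|\in\mathcal P .$$

We claim that every polynomial $f$ vanishing on $\nu(U,0)$ is divisible by $A_0$. Since $\nabla A_0(P_0)=B(P_0)\nabla\Gamma(P_0)\ne0$, we may assume that the last partial derivative of $A_0$ is nonzero at $P_0$. If the irreducible polynomial $A_0$ does not divide $f$, then Gauss's lemma and Bézout's identity give a nonzero polynomial in the ideal $(A_0,f)$ that is free of the last coordinate. It vanishes on the projection of $\nu(U,0)$ onto the other coordinates. That projection contains an open set, which is a contradiction.

In particular, homogenizing a polynomial of degree below $k$ shows that the local degree at $P_0$ is $k$.

**Lemma B.2.** *For $\theta=(a,b)$ near $(0,1)$, there are probability measures $\pi_\theta$ on $\nu(U,a/b)$ with the following property. For every homogeneous polynomial $f$ of degree $j<4k$, the map $\theta\mapsto\int f\,d\pi_\theta$ is a polynomial of degree at most $\lfloor j/k\rfloor$.*

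*Proof.* Choose a set $\mathcal H$ of homogeneous polynomials, containing $1$, whose classes form a basis of $\mathbb R[\nu]/(A_0,B)$. By induction on the degree, every homogeneous polynomial is a linear combination of products $A_0^iB^lh$ of the same degree, with $h\in\mathcal H$.

The products $B^lh$ are linearly independent modulo $A_0$. To see this, suppose $A_0$ divides $\sum_{l\ge0}B^lh_l$, where each $h_l$ is in the span of $\mathcal H$. Then $h_0\in(A_0,B)$, so $h_0=0$. The irreducible polynomial $A_0$ does not divide $B$, because $A_0(P_0)=0\ne B(P_0)$. It therefore divides $\sum_{l\ge1}B^{l-1}h_l$. Repeating the argument shows that every $h_l$ is zero.

By the claim above, the finitely many products $B^lh$ of degree below $4k$ are linearly independent on $\nu(U,0)$. Let $c_{l,h}=\int(B^lh)(\nu(\xi,0))\,d\xi$. Lemma B.1 gives a probability measure $\pi_\theta$ on $\nu(U,a/b)$ with
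$$\int B^lh\,d\pi_\theta=b^{\,l}c_{l,h}$$
for all these products. On its support, $A_0=(a/b)B$. Hence, in degrees below $4k$,
$$\int A_0^iB^lh\,d\pi_\theta=a^ib^{\,l}c_{i+l,h}.$$
A product of degree $j$ has $i+l\le\lfloor j/k\rfloor$, which proves the lemma. ∎

## Appendix C. Necessity of the sample size (lower bound in Theorem 3.1)

Suppose $1\le n\le c_0n_0$, where $c_0$ is small. Put
$$\lambda=40n/M,\qquad \ell=M/N,\qquad \gamma=\ell\lambda^k,\qquad \omega=\min(1,n/N)/200 .$$
By (4),
$$N\gamma^8=\frac{40^{8k}n^{8k}}{M^{8k-8}N^7}\le C\,c_0^{8k-1}\,\omega. \tag{8}$$
In particular, we may assume that $\lambda\le1$ and $\gamma\le1$.

We assign each pattern a random intensity vector in $\mathbb R_+^{\mathcal Y}$ and observe independent Poisson counts with these means. Normalizing the intensities gives a law of $(X,Y)$.

**One pattern.** Let $F_\theta$ be the law of the count vector when the intensity is $\lambda\nu$ with $\nu\sim\pi_\theta$, and put $F=F_{(0,1)}$. For a count vector $z$,
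$$F_\theta(z)=\sum_{j\ge|z|}\lambda^j\int\frac{(-|\nu|)^{j-|z|}\,\nu^z}{(j-|z|)!\,z!}\,d\pi_\theta(\nu).$$
The $j$th integrand is homogeneous of degree $j$. By Lemma B.2, the terms with $j<k$ do not depend on $\theta$. Subtract the series for $F$, and group the remaining terms by $i=\min(\lfloor j/k\rfloor,4)$. This gives
$$F_\theta=F+\sum_{i=1}^4\lambda^{ik}\Phi_{i,\theta}, \tag{9}$$
where $\Phi_{i,\theta}$ is a polynomial in $\theta$ of degree at most $i$ when $i\le3$.

Since $|\nu|\le2$, we have $|\Phi_{i,\theta}(z)|\le2e^22^{|z|}/z!$ for all $i$. Let $H$ be the Poisson law with the *heavy* intensity $vP_0$, where $v=2/\min_yP_0(y)$. Then, pointwise,
$$|\Phi_{i,\theta}|\le C_2H,\qquad C_2=2e^{2+v}. \tag{10}$$

**The two hypotheses.** A *stratum* is a value of the first $d-1$ coordinates. Coordinate $d$ divides each stratum into two halves of $\ell$ patterns. In strata with an odd coordinate sum, give every pattern the intensity $\lambda\nu(\xi_0,\bar t)$, for a fixed $\xi_0\in U$. Each even stratum is independently a *mask* with probability $\omega$, and is *informative* otherwise.

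In a mask, each pattern is independently heavy with probability $4C_2/(\ell+4C_2)$. Otherwise its intensity is $\lambda\nu$ with $\nu\sim\pi_{(0,1)}$. Thus $\psi=\Gamma_0$ throughout a mask. Denote the law of its counts by $Q$.

In an informative stratum, draw a scalar $u$. Under hypothesis 0, it equals $\pm1$ with equal probabilities. Under hypothesis 1, it equals $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. These two laws have the same first three moments. For a small fixed $\varepsilon>0$, put
$$\theta_0(u)=(\varepsilon u+\varepsilon^2,\ 1+\varepsilon u),\qquad \theta_1(u)=(\varepsilon u,\ 1).$$
Given $u$, the patterns in half $s\in\{0,1\}$ receive independent intensities $\lambda\nu$ with $\nu\sim\pi_{\theta_s(u)}$. The target is constant on each half, and the difference between the halves is
$$\varepsilon u-\frac{\varepsilon u+\varepsilon^2}{1+\varepsilon u}=\frac{\varepsilon^2(u^2-1)}{1+\varepsilon u}.$$
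This is zero under hypothesis 0. Under hypothesis 1, its absolute value is at least $\varepsilon^2/2$. We choose $\varepsilon$ so that Lemma B.2 applies and $|\psi-\Gamma_0|\le\bar t/2$ on all even strata.

**Membership in the model.** Every pattern has total intensity at least $\lambda/2$. The patterns that are not heavy contribute at most $80n$ in total. The heavy ones contribute at most $CN\omega\le Cn$ in expectation. By Markov's inequality, with prior probability at least $0.98$, the total intensity is at most $Cn$ and at least half of the even strata are informative. On this event, every pattern has probability at least $c/M$.

Flipping any coordinate $j<d$ changes $\psi$ by at least $\bar t/2$. Under hypothesis 1, flipping coordinate $d$ changes $\psi$ by at least $\varepsilon^2/2$ on at least $M/8$ pairs of patterns. Consider a pair that differs only in coordinate $j$ and has probabilities $\alpha,\alpha'$. Its contribution to the expected variance of $\psi$ given all other coordinates is $\alpha\alpha'/(\alpha+\alpha')$ times its squared difference. Hence (1) holds with a constant $\Delta_0>0$. The signal set is $\{1,\dots,d-1\}$ under hypothesis 0 and $\{1,\dots,d\}$ under hypothesis 1.

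**Indistinguishability.** Let $D$ be the difference between the two count laws of an informative stratum. Expand the product of (9) over its $2\ell$ patterns. The terms are indexed by $\mathbf i\in\{0,\dots,4\}^{2\ell}$, where $0$ selects the factor $F$.

A term with $|\mathbf i|=\sum_x i_x\le3$ is a polynomial in $u$ of degree at most three, so it cancels in $D$. For the other terms, $\lambda^{k|\mathbf i|}\le\gamma^4\ell^{-|\mathbf i|}$. By (10), pointwise,
$$|D|\le2\gamma^4\Big(F+\frac{4C_2}{\ell}H\Big)^{\otimes2\ell}\le2e^{8C_2}\gamma^4Q .$$
Under either hypothesis, the count law of an even stratum is at least $\omega Q$. The chi-square divergence between the two laws is therefore at most $C\gamma^8/\omega$. The strata are independent, so the divergence for all counts is at most $\exp(CN\gamma^8/\omega)-1$. By (8), the total variation distance is at most $0.1$ when $c_0$ is small.

The total intensity is at least $20n$, so there are at least $n$ observations with probability above $0.99$. Given the intensities and this event, $n$ randomly chosen observations form an i.i.d. sample from the normalized law. A selector with success probability $2/3$ would identify each hypothesis with probability at least $2/3-0.03$. That requires total variation distance above $0.27$, a contradiction. ∎

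## Appendix D. Known feature distribution (proof of Theorem 3.2)

**Part (i).** Choose coordinates $P(\xi,t)$ within $\mathcal P$, with $\xi\in U$ and $|t|\le\bar t$, such that $\Gamma(P(\xi,t))=\Gamma(P_0)+t$. By assumption, no nonzero polynomial of degree below $k$ vanishes on $P(U,0)$. For a small $\varepsilon\le\bar t/2$, Lemma B.1 gives priors on $P(U,0)$ and $P(U,\varepsilon)$ whose moments of degree below $k$ agree.

Keep $\lambda,\ell,\gamma$ and the strata of Appendix C. Every pattern now has intensity $\lambda P$ for a probability vector $P$, so $X$ is uniform. Odd strata use a fixed $P(\xi_0,\bar t)$.

Let $F_0,F_1$ be the count laws of a half-stratum whose patterns draw independently from the first or the second prior. For a single pattern, the two priors give equal probabilities to all count vectors of total size below $k$. Hence $\|F_0-F_1\|_1\le2\ell\lambda^k=2\gamma$.

In each even stratum, choose the prior for the first half by a fair coin. The second half uses the same prior under hypothesis 0 and the other prior under hypothesis 1. Condition (1) holds as in Appendix C. The two stratum laws are
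$$Q_0=\tfrac12(F_0\otimes F_0+F_1\otimes F_1),\qquad Q_1=\tfrac12(F_0\otimes F_1+F_1\otimes F_0).$$
Their squared Hellinger distance is at most
$$\sum\frac{(Q_0-Q_1)^2}{Q_0+Q_1}=\frac12\Big\{\sum\frac{(F_0-F_1)^2}{F_0+F_1}\Big\}^2\le2\gamma^2 .$$
Summing over strata gives at most $2N\gamma^2=C(n/n_0^\dagger)^{2k}$. This is small when $n\le c\,n_0^\dagger$, and the last paragraph of Appendix C completes the argument.

**Part (ii).** Take $m=C_0n_0^\dagger$, $\eta=\Delta^2/24$ and $K=\max(2M/\eta,m)$. Since the law of $X$ is known, the procedure can construct the tokens of Appendix A.1. Let $q$ now be the probability that a token is full. By (5), $\mu=Kq\ge cC_0\sqrt N$.

For a full token $i$, let $\zeta_i$ be $q^{-1}g$ evaluated at its first $k$ responses. Otherwise let $\zeta_i=0$. These variables are independent, with $\mathbb E\zeta_i=\psi_i$ and $\mathbb E\zeta_i^2\le1/q$. Summing over the nonempty token sets $J$ of the $S$-cells, define
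$$\hat U(S)=\frac1K\sum_J\frac1{|J|}\sum_{i\ne j\in J}\zeta_i\zeta_j .$$
Its variance is at most $4/\mu+2N/\mu^2$. Its mean is within $N/K\le\eta$ of
$$U(S)=\frac1K\sum_i\psi_i^2-\frac1K\sum_J\sum_{i\in J}(\psi_i-\bar\psi_J)^2,$$
where $\bar\psi_J$ is the average of $\psi$ over $J$.

The subtracted term is zero if $S\supseteq\mathcal S$. Otherwise it is at least $\Delta^2-4\eta$, by (6). For large $C_0$, the medians of $\hat U(S)$ over $CL$ batches are all within $2\eta$ of $U(S)$ with probability at least $0.99$. The smallest set whose median is within $\Delta^2/2$ of the largest median is then $\mathcal S$. ∎

## Appendix E. Analytic targets (proof of Theorem 3.3)

The gradient of $\Gamma$ is nonzero almost everywhere, so the lower bounds follow from Theorem 3.2(i).

**A polynomial for each level.** Cover the regular points by countably many analytic charts $P(\xi,t)$, where $\xi\in U$, $t$ ranges over an interval, and $\Gamma(P(\xi,t))=t$. A polynomial that vanishes near one point of $P(U,t)$ vanishes on all of it. Thus the local degree at level $t$ is at most $j$ exactly when the Gram determinant of the monomials of degree at most $j$ on $P(U,t)$ is zero.

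This determinant is analytic in $t$, so it either vanishes identically or has isolated zeros. Let $k$ be the first $j$ for which it vanishes identically, with $k=\infty$ if there is none. Outside countably many levels, the local degree in this chart equals $k$.

Suppose $k<\infty$. Away from a discrete set of levels, the Gram matrix for degree $k$ has constant rank. Locally we can then choose a nonzero polynomial $f_t$ of degree at most $k$, analytic in $t$, that vanishes on $P(U,t)$. At a level of local degree $k$, minimality prevents $\nabla f_t$ from vanishing identically on that level. By analyticity and Fubini's theorem, $\nabla f_t(P_0)\ne0$ at $t=\Gamma(P_0)$ for almost every $P_0$.

Since $f_{\Gamma(P)}(P)=0$, we can write
$$f_t(P)=\{\Gamma(P)-t\}\Lambda(t,P)$$
with $\Lambda$ continuous. The gradient condition gives $\Lambda(\Gamma(P_0),P_0)\ne0$. After rescaling $f_t$ and shrinking $\mathcal P$, we have $\Lambda\ge1$ on $\Gamma(\mathcal P)\times\mathcal P$. Homogenization gives $f_t(P)=\mathbb E\,g_t(Y_1,\dots,Y_k)$ for uniformly bounded kernels $g_t$.

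**Upper bound for finite degree.** Use one batch of mean size $m=CpN^2M^{1-1/k}$, and a finite grid in $\Gamma(\mathcal P)$ with spacing at most $\Delta/8$. For every cell containing at least $C_3p$ tuples, and every grid point $t$, average $g_t$ over the tuples in the cell. There are at most $3^p$ cells. For large $C_3$, Hoeffding's inequality puts all these averages within $\Delta/20$ of their conditional means with probability at least $0.99$.

Reject $S$ if, at some grid point, two such cells within one $S$-cell have averages above $\Delta/16$ and below $-\Delta/16$, respectively. If $S\supseteq\mathcal S$, their conditional means cannot have opposite signs, so $S$ is not rejected.

If $S\not\supseteq\mathcal S$, ignore the $(S\cup\mathcal S)$-cells with probability below $\alpha=\Delta^2/(8N^2)$. By (6), two remaining cells within one $S$-cell have target values at least $\Delta/2$ apart. At some grid point their conditional means are at least $\Delta/8$ and at most $-\Delta/8$. So $S$ is rejected provided both cells contain $C_3p$ tuples.

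To check this, take $K=\max(2M/\alpha,m)$. A cell of probability at least $\alpha$ has at least $K\alpha/2$ tokens. By (5), its expected number of full tokens is at least $c\min\{(\alpha m)^k/M^{k-1},\alpha m\}$, which is an arbitrarily large multiple of $p$. Chernoff's inequality and a union bound give the required counts in all such cells. The smallest set not rejected is $\mathcal S$.

**Upper bound for infinite degree.** If two laws in the model are within total variation distance $\delta$, then their feature laws are within $\delta$, and $\mathbb E\|P_X-P'_X\|_1\le4\delta$. Since $\Gamma$ is Lipschitz on $\mathcal P$, the left sides of (1) for the two laws differ by $O(\sqrt\delta)$ for every $S$. Laws with different signal sets are therefore at distance at least some constant $\delta_0>0$.

With $CM$ observations, the empirical law on the $|\mathcal Y|M$ possible outcomes is within $\delta_0/3$ of the truth with probability at least $0.99$. Every model law within $\delta_0/3$ of it then has the correct signal set. ∎

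## Appendix F. Degree of survival targets (proof of Proposition 4.1)

Take
$$w=\prod_{t=1}^kI\{Y_t\in R_t\},\qquad g=\varphi\big(I\{Y_1\in E_1\},\dots,I\{Y_k\in E_k\}\big).$$
Given $w=1$, the arguments of $\varphi$ are independent Bernoulli variables with means $h_t$. Since $\varphi$ is affine in each argument, $A/B=\varphi(h)$. Also $B\ge r_0^k$, so (A1) holds.

Include the $2k$ linear forms $P(E_t),P(R_t)$ in a coordinate system for $\mathbb R^{\mathcal Y}$. For any real $a$, the polynomial $A-aB$ is homogeneous of degree one in each pair $(P(E_t),P(R_t))$. In a nontrivial factorization into two polynomials, each pair therefore occurs in exactly one factor. Setting every $P(R_t)$ equal to $1$ gives
$$\varphi(h)-a=\varphi_1(h_J)\,\varphi_2(h_{J^c})$$
for a nonempty proper subset $J$ of $\{1,\dots,k\}$. Both factors are nonconstant, because $\varphi$ depends on every argument.

For $a'\ne a$, the function $\varphi-a'=\varphi_1\varphi_2+(a-a')$ has tensor rank two across $J$ and $J^c$. Thus each $J$ permits a factorization for at most one value of $a$, and $A-aB$ is irreducible for all but finitely many $a$.

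The nonconstant rational function $\Gamma$ has a regular point in the interior of $\mathcal P$, and it takes an interval of values near that point. Choosing a nearby regular point $P_0$ whose value is not exceptional proves (A2). ∎

## References

[1] Acharya, J., Orlitsky, A., Suresh, A. T. and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inform. Theory* **63**.

[2] Beretta, L., Harms, N. and Koch, C. (2025). Feature selection and junta testing are statistically equivalent. arXiv:2505.04604.

[3] Breiman, L. (2001). Random forests. *Machine Learning* **45**.

[4] Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* **80**.

[5] Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proc. STOC*.

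[6] Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *Proc. COLT*.

[7] Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40**.

[8] Frongillo, R., Mehta, N. A., Morgan, T. and Waggoner, B. (2019). Multi-observation regression. *Proc. AISTATS*.

[9] Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* **106**.

[10] Ishwaran, H., Kogalur, U. B., Blackstone, E. H. and Lauer, M. S. (2008). Random survival forests. *Ann. Appl. Stat.* **2**.

[11] Lu, M. and Ishwaran, H. (2024). Model-independent variable selection via the rule-based variable priority. arXiv:2409.09003.

[12] Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* **52**.

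[13] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16**.

[14] Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* **40**.
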